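# Stationary points of non-convex total variation denoising: a sharp threshold beyond the convexity condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized Moreau envelope total variation (GME-TV) model is convex exactly when its non-convexity parameter ζ is at most 1, and the available error bounds for its stationary points need ζ < 1. We ask how large ζ can be before some stationary point becomes a poor estimator. For the minimax-concave model (MC-TV) under Gaussian noise, we find the exact order of the risk of the worst stationary point, with the best regularization parameter, over periodic 1D signals whose segments have length at least Δ. Here Δ is large and 2Δ divides the length n. For each fixed ζ < 2 the order is σ²Δ⁻¹log Δ, as for TV. For ζ ≥ 2 it is σ²(Δ^{−1/2} + ζ⁴Δ⁻¹log Δ), provided Δ ≥ n^α and ζ⁴ ≤ Δ^{1−α} for a fixed α ∈ (0,1). For noiseless data, the threshold ζ = 2 appears on periodic grids of every dimension. We also prove coarser oracle inequalities for all stationary points on any connected graph. One holds for every GME matrix, with the noise term evaluated at a reduced regularization parameter. The other holds for MC-TV when the penalty flattens sufficiently far above the noise level.

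**Keywords:** total variation regularization; convex non-convex strategy; stationary points; oracle inequality; phase transition

**Mathematics Subject Classification:** 62G05, 68U10, 90C26

## 1. Introduction

In the denoising problem, an image $\theta^*\in\mathbb R^n$ is to be estimated from

$$y=\theta^*+\varepsilon,\qquad \varepsilon\sim \mathcal N(0,\sigma^2I_n).\tag{1.1}$$

We regard the pixels as the vertices of a connected graph with $m\ge1$ edges and difference matrix $D\in\mathbb R^{m\times n}$. Total variation (TV) denoising [2] penalizes $\|D\theta\|_1$, which removes noise but also shrinks jumps. The GME-TV model [3, 4] reduces the shrinkage by using the cost

$$f_B(\theta)=\tfrac12\|y-\theta\|^2+\lambda\Psi_B(D\theta),\tag{1.2}$$

$$\Psi_B(x)=\|x\|_1-S_B(x),\qquad S_B(x)=\min_v\{\|v\|_1+\tfrac12\|B(x-v)\|^2\}.\tag{1.3}$$

The choice $B=\sqrt b\,I$ applies the minimax-concave penalty [5] to each edge and is called MC-TV. We measure non-convexity by

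$$\zeta=\sqrt\lambda\,\|BD\|.\tag{1.4}$$

The cost is convex if and only if $\zeta\le1$. The convex non-convex (CNC) strategy consists in staying within this range.

Zhu, Zeng, Chen, Zhou and Zou [1] gave a convexity condition for (1.2) and then sought an oracle inequality for all stationary points, explicitly including non-convex costs. In our normalization, where $\lambda$ is $n$ times theirs, their proof needs $\lambda\|B\|^2\|D\|^2<1$. This forces $\zeta<1$, so the cost is strongly convex after all. We are thus led to the following question. *Is convexity the true limit for the accuracy of all stationary points, and if not, where is that limit?*

Our answers are as follows.

- **A sharp threshold in 1D.** Consider MC-TV on periodic signals with segments of length at least $\Delta$, where $\Delta$ is large and $2\Delta$ divides $n$. With the best $\lambda$, the worst stationary point has risk of order $\sigma^2\log\Delta/\Delta$ for each fixed $\zeta<2$. At $\zeta=2$ the order jumps to $\sigma^2/\sqrt\Delta$, provided $\Delta\ge n^\alpha$. Theorem 4.1 gives the exact order up to $\zeta^4=\Delta^{1-\alpha}$.
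- **The same threshold for images.** On periodic grids of any dimension, all stationary points of MC-TV benefit from long constant runs when $\zeta<2$ (Theorem 3.3). This fails for every $\zeta>2$, even without noise (Proposition 4.1).
- **Oracle inequalities without convexity.** For every $B$, all stationary points satisfy an oracle inequality whose noise term is that of TV at a parameter of order $\lambda/(1+\zeta^2)$ (Theorem 3.1). For MC-TV this loss disappears once $1/b$ exceeds a constant multiple of $\sigma\|D\|\sqrt{\log(2em)}$ (Theorem 3.2). Examples in 1D show that neither requirement can be improved in order.

Section 2 collects preliminaries and earlier work. Section 3 proves the upper bounds, Section 4 establishes the threshold, and Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $D^\dagger$ is the pseudo-inverse of $D$. For a set $A$ of pixels, $\varepsilon(A)=\sum_{i\in A}\varepsilon_i$. The standard normal upper tail is $\bar\Phi$, and we use $2\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless they carry a subscript.

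## 2. Preliminaries and related work

### 2.1. GME-TV regularization and its stationary points

By convex duality,

$$S_B(x)=\max\{\langle a,Bx\rangle-\tfrac12\|a\|^2:\ \|B^Ta\|_\infty\le1\}.$$

The maximizer $a(x)$ is the projection of $Bx$ onto the constraint set. It equals $B(x-v)$ for any minimizer $v$ in (1.3), and $\nabla S_B(x)=B^Ta(x)$. Consequently

$$\|\nabla S_B(x)\|_\infty\le1,\qquad \|a(x)-a(x')\|\le\|B(x-x')\|,\qquad \tfrac12\|a(x)\|^2\le\Psi_B(x).\tag{2.1}$$

Convexity of $f_B$ for $\zeta\le1$ is standard [3]. Conversely, $S_B(x)=\frac12\|Bx\|^2$ near $0$. So for $\zeta>1$ the cost is strictly concave on a short segment from $0$ along a top singular vector of $BD$.

A vector $\hat\theta$ is *stationary* if

$$y-\hat\theta=D^Tp,\qquad p=\lambda\big(z-\nabla S_B(D\hat\theta)\big),\qquad z\in\partial\|\cdot\|_1(D\hat\theta).\tag{2.2}$$

Every local minimizer is stationary. Writing $x=D\hat\theta$, we have $|p_j|\le2\lambda$ and $p_jx_j\ge0$ on every edge $j$.

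For MC-TV put $\mu=\lambda b$ and $\tau=1/b$, so that $\zeta^2=\mu\|D\|^2$ and $\lambda=\mu\tau$. The penalty on an edge has slope $(\lambda-\mu|x_j|)_+$ and is constant for $|x_j|\ge\tau$. The condition on $p$ becomes

$$|p_j|\le\lambda,\qquad p_jx_j=\varphi(x_j),\qquad\text{where }\varphi(s)=|s|(\lambda-\mu|s|)_+.\tag{2.3}$$

For any $\bar\theta$ and $u=\hat\theta-\bar\theta$, (2.2) gives

$$\langle\hat\theta-\theta^*,u\rangle=\langle\varepsilon,u\rangle-\langle p,Du\rangle.\tag{2.4}$$

Twice the left side equals $\|\hat\theta-\theta^*\|^2+\|u\|^2-\|\bar\theta-\theta^*\|^2$. Hence, if the right side of (2.4) is at most $\frac14\|u\|^2+M_1\|u\|+M_0$, then

$$\|\hat\theta-\theta^*\|^2\le\|\bar\theta-\theta^*\|^2+2M_0+2M_1^2.\tag{2.5}$$

### 2.2. Earlier performance bounds

Let $\varrho$ be the largest column norm of $D^\dagger$. For a set $T$ of edges, let

$$\omega_T=\max_{\|u\|\le1}\|(Du)_T\|_1\le\|D\|\sqrt{|T|}.$$

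This is $\sqrt{|T|}$ divided by the compatibility factor of [6]. For $\lambda$ of order $\sigma\varrho\sqrt{\log(em/\delta)}$, Hütter and Rigollet [6] proved that, with probability at least $1-2\delta$, the TV estimator satisfies

$$\|\hat\theta-\theta^*\|^2\le\|\bar\theta-\theta^*\|^2+C\big(\lambda\|(D\bar\theta)_{T^c}\|_1+\lambda^2\omega_T^2+\sigma^2\log(e/\delta)\big).\tag{2.6}$$

Our use of (2.4) and (2.5) follows their argument. Varma et al. [7] extended (2.6) to stationary points of separable non-convex penalties, and [1] adapted that proof to GME-TV. These are the closest results to ours. For the model (1.2), both require $\zeta<1$, and their constants diverge as the concavity reaches the permitted limit.

The general theories of all stationary points [8, 9] likewise require the curvature of the loss to dominate any concavity of the penalty. Other results for concave penalties in sparse regression concern global minimizers or selected local solutions [10, 11]. Nikolova [12] studied the edges of local minimizers of non-convex costs deterministically. Malek-Mohammadi et al. [13] studied change-point recovery inside the convex range.

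The bound (2.6) charges about $\lambda^2$ per jump. In 1D, TV does much better when segments are long [14–16], and it attains the rate $\sigma^2\log\Delta/\Delta$ for segments of length about $\Delta$. Fan and Guan [17] showed that TV is polynomially slower when short segments are allowed. As they do, we will balance the noise fitted at small $\lambda$ against the error caused by large $\lambda$. In our case the slow rate occurs although all segments are long.

### 2.3. The noise term

For $t>0$ and a set $S$ of edges, define

$$N_S(t)=\max_{\|u\|\le1}\{\langle\varepsilon,u\rangle-t\|(Du)_{S^c}\|_1\}=\min\{\|\varepsilon-D^Tz\|:\ \|z\|_\infty\le t,\ z_S=0\}.\tag{2.7}$$

Put $N(t)=N_\emptyset(t)$ and $\bar N(t)=\mathbb EN(t)$. Then $N(t)$ is the norm of the TV estimate computed from pure noise with parameter $t$.

Each $N_S(t)$ is a 1-Lipschitz function of $\varepsilon$. Its variance is therefore at most $\sigma^2$, and it exceeds its mean by $\sigma\sqrt{2s}$ with probability at most $e^{-s}$ [18].

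Let $t_0=\sigma\varrho\sqrt{2\log(4m)}$. For $t\ge t_0$, the vector $z=(D^\dagger)^T\varepsilon$ satisfies $\|z\|_\infty\le t$ with probability at least $3/4$. In that case $N(t)=|\sum_i\varepsilon_i|/\sqrt n$. So the median of $N(t)$ is at most $2\sigma$, and

$$\bar N(t)\le3\sigma\qquad(t\ge t_0).\tag{2.8}$$

## 3. Performance analysis beyond convexity

### 3.1. An arbitrary matrix B

The usual argument controls the concave part of the penalty through its curvature alone. We average that estimate with a second one, which uses only the signs in (2.2) and involves no curvature.

**Theorem 3.1.** *Let $B$ and $\lambda>0$ be arbitrary, and let $\eta=\min\{1,1/(6\zeta^2)\}$. For every stationary point $\hat\theta$, every $\bar\theta$ and every $T$,*

$$\|\hat\theta-\theta^*\|^2\le\|\bar\theta-\theta^*\|^2+4\lambda\|(D\bar\theta)_{T^c}\|_1+2\eta\lambda\Psi_B(D\bar\theta)+2\big(N(\eta\lambda)+2\lambda\omega_T\big)^2.\tag{3.1}$$

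*Proof.* Put $u=\hat\theta-\bar\theta$ and $E=2\lambda\|(Du)_T\|_1+2\lambda\|(D\bar\theta)_{T^c}\|_1$. Since $|p_j|\le2\lambda$ and $p_j(D\hat\theta)_j\ge0$,

$$\langle p,Du\rangle\ge-E.\tag{3.2}$$

Next, the triangle inequality gives

$$\lambda\langle z,Du\rangle\ge\lambda\|D\hat\theta\|_1-\lambda\|D\bar\theta\|_1\ge\lambda\|Du\|_1-E,$$

while (2.1) gives

$$\lambda\langle a(D\hat\theta),BDu\rangle\le\lambda\big(\|a(D\bar\theta)\|+\|BDu\|\big)\|BDu\|\le\lambda\Psi_B(D\bar\theta)+\tfrac32\zeta^2\|u\|^2.$$

Subtracting, we obtain

$$\langle p,Du\rangle\ge\lambda\|Du\|_1-E-\lambda\Psi_B(D\bar\theta)-\tfrac32\zeta^2\|u\|^2.\tag{3.3}$$

Add $1-\eta$ times (3.2) to $\eta$ times (3.3). The right side of (2.4) is then at most

$$\tfrac14\|u\|^2+\big(N(\eta\lambda)+2\lambda\omega_T\big)\|u\|+2\lambda\|(D\bar\theta)_{T^c}\|_1+\eta\lambda\Psi_B(D\bar\theta),$$

and (2.5) gives (3.1). ∎

No constant in (3.1) diverges at $\zeta=1$. Since $\Psi_B\le\|\cdot\|_1$, the choice $T=\emptyset$ recovers the corresponding case of (2.6) whenever $\eta\lambda\ge t_0$.

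The division of $\lambda$ by $\zeta^2$ cannot be avoided for general $B$. We show this for the matrix proposed in [1, Eq. (3.4)], interpreted on the orthogonal complement of the constants.

**Proposition 3.1.** *On a path, let $B=\zeta D^\dagger/\sqrt\lambda$ with $\zeta\ge1$, and let $\theta^*=0$. Some stationary point satisfies $\|\hat\theta\|\ge N(\lambda/\zeta^2)$.*

*Proof.* Put $t=\lambda/\zeta^2$, so that $B^TB=(tDD^T)^{-1}$. Let $v$ be the TV estimate with parameter $t$. Then $\|v\|=N(t)$ and $y-v=tD^Tz^0$ with $z^0\in\partial\|\cdot\|_1(Dv)$.

Let $w$ interpolate $z^0$ linearly between the jumps of $v$, with value $0$ just beyond both ends of the path. Then $w\in\partial\|\cdot\|_1(Dv)$, and $\hat\theta=v+tD^Tw$ is constant wherever $v$ is. At an upward jump $j$ of $v$ we have $w_j=1$, so $(DD^Tw)_j\ge0$. Downward jumps are symmetric. Hence $D\hat\theta$ and $Dv$ have the same signs.

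Since $B^TB(D\hat\theta-Dv)=w$, the vector $Dv$ is a minimizer in (1.3) at $x=D\hat\theta$, and $\nabla S_B(D\hat\theta)=w$. Thus (2.2) holds with the convex combination $z=w+\zeta^{-2}(z^0-w)$. Finally, $\langle\hat\theta,v\rangle=\|v\|^2+t\|Dv\|_1$ gives $\|\hat\theta\|\ge\|v\|$. ∎

### 3.2. MC-TV on a graph

For MC-TV, an edge with a large jump no longer helps to remove noise. We first bound the damage done by losing a set of edges. The bound does not depend on $\varrho$.

**Lemma 3.1.** *Let $L=\log(2em)$, $t>0$ and $\delta\in(0,1)$. With probability at least $1-2\delta$, every set $S$ of edges satisfies*

$$N_S(t)\le\bar N(t)+\sigma\sqrt{2\log(1/\delta)}+7\sigma\sqrt{|S|L}.$$

*Proof.* Fix $S$ with $s=|S|\ge1$. For a set $A$ of pixels, let $r(A)$ count its boundary edges outside $S$. The boundary determines $A$ up to complementation, so at most $2^{s+1}m^r$ sets have $r(A)=r$. Define

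$$Z=\max_{A\ne\emptyset}\Big(\frac{|\varepsilon(A)|}{\sigma\sqrt{|A|}}-\sqrt{2Lr(A)}\Big)_+.$$

A union bound gives $\mathbb P(Z>\gamma)\le2^{s+2}e^{-\gamma^2/2}$. Hence $\mathbb EZ^2\le2(s+2)\log2+2\le7s$. By the arithmetic-geometric mean inequality,

$$|\varepsilon(A)|\le t\,r(A)+\sigma Z\sqrt{|A|}+\frac{\sigma^2L|A|}{2t}.$$

Now write $\varepsilon=D^Tz+\xi$ with $\|z\|_\infty\le t$ and $\|\xi\|=N(t)$. This gives the second bound $|\varepsilon(A)|\le t\,r(A)+ts+\sum_{i\in A}|\xi_i|$. The two bounds together imply

$$|\varepsilon(A)|\le t\,r(A)+\sum_{i\in A}|\xi_i|+g(|A|),\qquad g(k)=\sigma Z\sqrt k+\min\Big\{ts,\frac{\sigma^2Lk}{2t}\Big\}.\tag{3.4}$$

Let $g'_k=g(k)-g(k-1)$ for $1\le k\le n$. The squared increments of $\sqrt k$ sum to at most $1+\log n\le L$. The increments of the minimum lie in $[0,\sigma^2L/(2t)]$ and sum to at most $ts$. Therefore

$$\|g'\|\le\sigma Z\sqrt L+\sigma\sqrt{sL/2}.$$

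Given $u\in\mathbb R^n$, apply (3.4) to the sets $\{u>\gamma\}$ and $\{u<-\gamma\}$, and integrate over $\gamma>0$. The terms $r(A)$ integrate to $\|(Du)_{S^c}\|_1$. The integral of $g(|\{u>\gamma\}|)$ is the inner product of $g'$ with the decreasing rearrangement of $u_+$, and similarly for $u_-$. Thus

$$\langle\varepsilon,u\rangle\le t\|(Du)_{S^c}\|_1+\big(N(t)+\sqrt2\|g'\|\big)\|u\|.$$

It follows that $\mathbb EN_S(t)\le\bar N(t)+5\sigma\sqrt{sL}$, which also holds for $s=0$.

By concentration, $N_S(t)$ exceeds its mean by $\sigma\sqrt{2sL+2\log(1/\delta)}$ with probability at most $\delta e^{-sL}$. Over all $S$, these probabilities sum to $\delta(1+e^{-L})^m\le2\delta$. ∎

**Theorem 3.2.** *Consider MC-TV with any $\lambda>0$ and*

$$\tau\ge112\,\sigma\|D\|\sqrt{\log(2em)}.\tag{3.5}$$

*With probability at least $1-2\delta$, for every stationary point $\hat\theta$, every $\bar\theta$ and every $T$,*

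$$\|\hat\theta-\theta^*\|^2\le\|\bar\theta-\theta^*\|^2+3\lambda\|(D\bar\theta)_{T^c}\|_1+2\Big(\bar N(\lambda/2)+\sigma\sqrt{2\log(1/\delta)}+\tfrac32\lambda\omega_T\Big)^2.\tag{3.6}$$

*Proof.* Put $u=\hat\theta-\bar\theta$, $x=D\hat\theta$, $\bar x=D\bar\theta$ and $S=\{j\notin T:|(Du)_j|>\tau/4\}$. For $j\notin S\cup T$ we claim that

$$p_jx_j\ge\tfrac\lambda2\big(|(Du)_j|-|\bar x_j|\big).$$

If $|x_j|\le\tau/2$, this follows from $p_jx_j\ge\lambda|x_j|/2$. Otherwise $|\bar x_j|>\tau/4\ge|(Du)_j|$, and the right side is negative.

On $S$ we use $p_jx_j\ge0$, and on all edges we use $|p_j|\le\lambda$. Summing gives

$$\langle p,Du\rangle\ge\tfrac\lambda2\|(Du)_{S^c}\|_1-\tfrac32\lambda\|(Du)_T\|_1-\tfrac32\lambda\|\bar x_{T^c}\|_1.$$

So the right side of (2.4) is at most

$$\big(N_S(\lambda/2)+\tfrac32\lambda\omega_T\big)\|u\|+\tfrac32\lambda\|\bar x_{T^c}\|_1.$$

Since $|S|\le16\|D\|^2\|u\|^2/\tau^2$, condition (3.5) yields $7\sigma\sqrt{|S|L}\le\|u\|/4$. Lemma 3.1 and (2.5) complete the proof. ∎

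Convexity requires $\tau\ge\lambda\|D\|^2$, whereas (3.5) does not involve $\lambda$. By (2.8), the choice $\lambda=2t_0$ gives a bound of the form (2.6). On a path $\varrho$ is of order $\sqrt n$, so $\zeta^2$ may then be as large as a constant times $\sqrt n$.

### 3.3. MC-TV with ζ < 2

We now turn to bounds that improve with the length of the constant parts of the image. Let the graph be the periodic grid $\mathbb Z_K^d$ with $K\ge4$ even. Then $\|D\|^2=4d$, and we put

$$q=\zeta^2/4=d\mu.$$

Deleting a set $T$ of edges splits each axis-parallel line that meets $T$ into paths, which we call *runs*. Define

$$\Gamma_T^2=\sum_{\text{runs }I}\frac1{|I|},\qquad Q_T(t)=\max_{\|u\|\le1}\big\{\langle\varepsilon,u\rangle+t\|(Du)_T\|_1-t\|(Du)_{T^c}\|_1\big\}.$$

If $D\theta^*$ is supported on $T$, then (2.4) bounds the error of the TV estimator by $Q_T(\lambda)$. To extend this bound past convexity, we charge the concavity on each edge to only one of its endpoints.

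**Lemma 3.2.** *For all real $s$ and $s'$,*

$$\varphi(s-s')+\mu s^2\ge\lambda(|s|-|s'|).$$

*Proof.* We may assume $s>|s'|$. If $s'\ge0$, then $0<s-s'\le s$, and so $\varphi(s-s')\ge\lambda(s-s')-\mu s^2$.

Now let $s'=-v<0$. If $\mu(s+v)\le\lambda$, the left side minus the right side is $v(2\lambda-2\mu s-\mu v)\ge0$. Otherwise $v>\lambda/\mu-s$, and the difference is

$$\mu s^2-\lambda s+\lambda v\ge(\mu s-\lambda)^2/\mu\ge0.\qquad∎$$

**Theorem 3.3.** *Consider MC-TV on $\mathbb Z_K^d$ with $\zeta<2$, and suppose $(D\bar\theta)_{T^c}=0$. Every stationary point satisfies*

$$\|\hat\theta-\bar\theta\|\le\frac2{1-q}\Big(\|\bar\theta-\theta^*\|+Q_T\big(\tfrac{1-q}6\lambda\big)+2\sqrt d\,\lambda\Gamma_T\Big).\tag{3.7}$$

*If $y=\theta^*=\bar\theta$, then*

$$\|\hat\theta-\theta^*\|\le\frac{2\sqrt d\,\lambda\Gamma_T}{1-q}.\tag{3.8}$$

*Proof.* Put $u=\hat\theta-\bar\theta$. Off $T$ we have $Du=D\hat\theta$, so (2.3) gives

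$$\langle p,Du\rangle\ge H:=\sum_{j\notin T}\varphi((Du)_j)-\lambda\|(Du)_T\|_1.$$

Label the pixels of a run $I$ by $1,\dots,\ell$, and choose $k$ with $|u_k|\le\|u_I\|/\sqrt\ell$. Apply Lemma 3.2 to each edge of the run, taking for $s$ the value at the endpoint farther from $k$. Each pixel is charged at most once, and the right sides telescope. Hence

$$\sum_{i<\ell}\varphi(u_{i+1}-u_i)+\mu\|u_I\|^2\ge\lambda(|u_1|+|u_\ell|)-\frac{2\lambda\|u_I\|}{\sqrt\ell}.$$

Summed over all runs, the end terms dominate $\lambda\|(Du)_T\|_1$. Each pixel lies in at most $d$ runs, so the Cauchy–Schwarz inequality gives

$$H\ge-q\|u\|^2-2\sqrt d\,\lambda\Gamma_T\|u\|.\tag{3.9}$$

Together with (2.4), this proves (3.8).

The inequality $\varphi(s)\ge\lambda|s|-\mu s^2$ also gives

$$H\ge\lambda\|(Du)_{T^c}\|_1-\lambda\|(Du)_T\|_1-4q\|u\|^2.\tag{3.10}$$

Let $\eta=(1-q)/6$, and add $1-\eta$ times (3.9) to $\eta$ times (3.10). Substituting in (2.4), we obtain

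$$\big(1-(1+3\eta)q\big)\|u\|^2\le\big(\|\bar\theta-\theta^*\|+Q_T(\eta\lambda)+2\sqrt d\,\lambda\Gamma_T\big)\|u\|.$$

The coefficient on the left is at least $(1-q)/2$, which proves (3.7). ∎

The proofs of Theorems 3.2 and 3.3 use only $|p_j|\le\lambda$ and $p_jx_j\ge\varphi(x_j)$. They therefore apply to the SCAD penalty [19] with parameter $a$, on taking $\mu=1/a$ and $\tau=a\lambda$. The customary value $a=3.7$ gives a non-convex cost even in 1D, but it satisfies $d\mu<1$ for $d\le3$.

## 4. The threshold in 1D and 2D denoising

Throughout this section, $\chi$ is the $2\Delta$-periodic sequence equal to $1$ on $\{1,\dots,\Delta\}$ and to $0$ on $\{1-\Delta,\dots,0\}$.

### 4.1. 1D denoising

Let the graph be a cycle whose length $n$ is a multiple of $2\Delta$, with $(D\theta)_j=\theta_{j+1}-\theta_j$. Let $\Theta_\Delta$ consist of the signals that are constant on each part of some partition of the cycle into two or more arcs of length at least $\Delta$. For MC-TV with $b=\zeta^2/(4\lambda)$, define

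$$R(\zeta)=\inf_{\lambda>0}\ \sup_{\theta^*\in\Theta_\Delta}\ \mathbb E\max_{\hat\theta\text{ stationary}}\frac1n\|\hat\theta-\theta^*\|^2.\tag{4.1}$$

We need three lemmas. The first collects estimates of a known type; see [20] for the energy of taut strings and [16] for the use of isotonic regression. We include a proof of the form needed here.

**Lemma 4.1.** *On a path or cycle with $n$ pixels,*

$$\mathbb EN(t)^2\le C\sigma^2(1+n\sigma^2/t^2)\quad(t>0),\qquad \mathbb EN(t)^2\ge cn\sigma^4/t^2\quad(\sigma\le t\le\sigma\sqrt n).$$

*On a cycle, for nonempty $T$,*

$$\mathbb EQ_T(t)^2\le C\sum_{\text{runs }I}\Big(\sigma^2\log(e|I|)+\frac{t^2}{|I|}+\frac{\sigma^4|I|}{t^2}\Big).$$

*Proof.* For the lower bound, take $\lfloor n/\ell\rfloor$ disjoint arcs of length $\ell=\lceil t^2/\sigma^2\rceil$. If $\|z\|_\infty\le t$, each such arc $I$ contributes at least $(|\varepsilon(I)|-2t)_+^2/\ell$ to $\|\varepsilon-D^Tz\|^2$. This quantity has mean at least $c\sigma^2$.

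For the upper bounds, consider a path with $\ell$ pixels and partial sums $W_j=\varepsilon_1+\dots+\varepsilon_j$. Call $(\Lambda_j)_{j=0}^\ell$ *admissible* if $|\Lambda_j-W_j|\le t$ for all $j$, and let $\Lambda'$ be its vector of increments. On this path, $N(t)$ is the least $\|\Lambda'\|$ over admissible sequences that agree with $W$ at both ends.

To bound $N(t)$, we may assume $t\le\sigma\sqrt\ell$ by monotonicity. Extend $W$ to a Brownian motion, and interpolate it linearly between the successive times at which it has moved by $t/4$. The interpolant stays within $t/2$ of $W$.

The pieces have durations $(t/4\sigma)^2\xi_i$, where the $\xi_i$ are independent exit times of standard Brownian motion from $[-1,1]$. The squared slope of the $i$th piece integrates to $\sigma^2/\xi_i$, and $\mathbb E\xi_i^{-1}<\infty$. By the elementary renewal theorem, the expected number of pieces needed to cover $[0,\ell]$ is at most $C(1+\ell\sigma^2/t^2)$. Wald's identity then gives

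$$\mathbb E\|\Lambda'\|^2\le C\sigma^2(1+\ell\sigma^2/t^2)$$

for the interpolant restricted to the integers. Adding a linear function of size at most $t/2$ corrects the right endpoint and increases $\|\Lambda'\|$ by at most $\sigma/2$. This proves the bound on a path. Closing the path into a cycle can only decrease $N(t)$.

Next let $\underline W$ be the greatest convex minorant of $(W_j)_{j=0}^\ell$. Its increments form the isotonic regression of the noise, so $\mathbb E\|\underline W'\|^2=\sigma^2\sum_{j\le\ell}1/j$ [21]. Replace an admissible $\Lambda_j$ by

$$\max\{\Lambda_j,\ \underline W_j+t-2tj/\ell\}.$$

The new sequence is admissible, starts at $W_0+t$, and has the same right endpoint. The value $\|\Lambda'\|^2$ grows by at most $2\|\underline W'\|^2+8t^2/\ell$. By symmetry, two such steps produce any of the four endpoint choices $\Lambda_0=W_0\pm t$, $\Lambda_\ell=W_\ell\pm t$.

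For any $u$, summation by parts with a suitable one of these choices gives

$$\langle\varepsilon,u\rangle+t(|u_1|+|u_\ell|)-t\sum_{j<\ell}|u_{j+1}-u_j|\le\|\Lambda'\|\|u\|.$$

Summing over runs and applying Cauchy–Schwarz, we see that $Q_T(t)^2$ is at most the sum of $\|\Lambda'\|^2$ over all runs and all four choices. Taking expectations finishes the proof. ∎

The next two lemmas construct poor local minimizers. In the first, isolated noise values are left untouched.

**Lemma 4.2.** *For MC-TV on a cycle with $\theta^*=0$ and any $\lambda,\tau>0$, there is a local minimizer $\hat\theta$ with*

$$\tfrac1n\mathbb E\|\hat\theta\|^2\ge3\sigma^2\bar\Phi(\tau/\sigma+2).$$

*Proof.* By scaling, let $\sigma=1$. Let $P$ be the set of pixels $i$ such that $\varepsilon_i>\tau+2$ and $\varepsilon(I)<2|I|$ for every arc $I$ that avoids $i$ and starts at $i+1$ or ends at $i-1$. No two pixels of $P$ are adjacent, and

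$$\mathbb P(i\in P)\ge\Big(1-\sum_{k\ge1}e^{-2k}\Big)\bar\Phi(\tau+2)\ge\tfrac45\bar\Phi(\tau+2).$$

Delete from $f_B$ the penalties on edges touching $P$, and let $\hat\theta$ minimize the remaining cost. Then $\hat\theta_i=\varepsilon_i$ on $P$.

Suppose that $\hat\theta_{i+1}\ge2$ for some $i\in P$. Let $I$ be the longest arc that starts at $i+1$, avoids $P$, and satisfies $\hat\theta\ge2$. Lowering $\hat\theta$ slightly on $I$ does not increase the remaining penalty. It decreases the fidelity term because $\varepsilon(I)<2|I|$, a contradiction. So $\hat\theta_{i+1}<2$, and likewise $\hat\theta_{i-1}<2$.

All deleted edges therefore carry jumps larger than $\tau$, and their penalties are constant near $\hat\theta$. Thus $\hat\theta$ is a local minimizer of $f_B$, and $\|\hat\theta\|^2\ge4|P|$. ∎

In particular, the factor $\sqrt{\log(2em)}$ in (3.5) cannot be replaced by one of smaller order.

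**Lemma 4.3.** *Consider MC-TV on a cycle, and let $0<r\le\tau/2$. Suppose that all nonzero jumps of $\tilde\theta$ have size at least $\tau+2r$. Call its maximal constant arcs pieces, the whole cycle being one piece if $\tilde\theta$ is constant. Assume that*

$$\Big|\sum_{i\in I}(y_i-\tilde\theta_i)\Big|<\begin{cases}r|I|&\text{if }I\text{ is a piece},\\ r|I|+\lambda-2\mu r&\text{if }I\text{ is an arc strictly contained in a piece}.\end{cases}\tag{4.2}$$

*Then $f_B$ has a local minimizer with $\|\hat\theta-\tilde\theta\|_\infty<r$.*

*Proof.* Let $\hat\theta$ minimize $f_B$ over the box $\|\theta-\tilde\theta\|_\infty\le r$. The penalties on edges between pieces are constant on this box.

Suppose that $\hat\theta_i=\tilde\theta_i+r$, and let $I$ be the maximal arc around $i$, within its piece, on which this equality holds. Lowering $\hat\theta$ on $I$ changes the fidelity term at the rate $\sum_{I}(y_k-\tilde\theta_k)-r|I|$. If $I$ is not the whole piece, it also shortens a jump of size at most $2r$, so the penalty decreases at a rate of at least $\lambda-2\mu r$. By (4.2) the cost decreases in both cases, a contradiction.

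The lower faces are excluded in the same way. Hence $\hat\theta$ lies in the interior of the box. ∎

**Theorem 4.1.** *(Exact order of the worst stationary point.) Let $2\Delta$ divide $n$.*

*(a) If $0\le\zeta<2$ and $\Delta$ exceeds an absolute constant, then*

$$c\,\sigma^2\frac{\log\Delta}\Delta\le R(\zeta)\le\frac{C\sigma^2}{(2-\zeta)^4}\,\frac{\log\Delta}\Delta.$$

*(b) Fix $\alpha\in(0,1)$. If $\zeta\ge2$, $\zeta^4\le\Delta^{1-\alpha}$, $\Delta\ge n^\alpha$ and $n\ge n_0(\alpha)$, then*

$$c_\alpha\sigma^2\Big(\frac1{\sqrt\Delta}+\frac{\zeta^4\log\Delta}\Delta\Big)\le R(\zeta)\le C_\alpha\sigma^2\Big(\frac1{\sqrt\Delta}+\frac{\zeta^4\log\Delta}\Delta\Big).$$

*Both statements remain true if the maximum in (4.1) is restricted to local minimizers.*

*Proof.* By scaling, let $\sigma=1$. Recall that $\mu=q=\zeta^2/4$.

**Step 1. Upper bounds.** Take $\bar\theta=\theta^*$, and let $T$ consist of the edges between the arcs of its partition. Then

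$$\omega_T^2\le4n/\Delta,\qquad\Gamma_T^2\le n/\Delta^2,\qquad\sum_I\log(e|I|)\le n\log(e\Delta)/\Delta.$$

For (a), apply Theorem 3.3 and Lemma 4.1 with $\lambda=\sqrt\Delta$.

For (b), take $\lambda=\max\{\Delta^{1/4},224\mu\sqrt{\log(2en)}\}$, so that (3.5) holds. Integrating the tail bound (3.6) and using Lemma 4.1 gives

$$R(\zeta)\le C(1/n+1/\lambda^2+\lambda^2/\Delta).$$

This is the stated bound because $\log n\le\alpha^{-1}\log\Delta$.

**Step 2. The lower bound in (a).** Fix $\lambda$ and take $\theta^*=\chi$. For any stationary point, put $u=\hat\theta-\theta^*$ and $U^2=\sum_{-\Delta<i\le\Delta}u_i^2$. Equation (2.2) reads $p_i-p_{i-1}=u_i-\varepsilon_i$. Let

$$J=\lceil\Delta^{1/8}\rceil,\qquad I=\{1-J,\dots,J\},\qquad Y=1+\|\varepsilon_I\|_1.$$

If $\hat\theta$ is nonincreasing on $I$, then $u_{1-i}-u_i\ge1$ for $1\le i\le J$, and so $U^2\ge J/2$.

Otherwise some edge $j$ inside $I$ has $0<(D\hat\theta)_j\le1+2U$. Since $\mu<1$, this gives $p_j\ge\lambda-1-2U$. Also $|p_0-p_j|\le\sqrt{2J}\,U+\|\varepsilon_I\|_1$. With $W_k=\varepsilon_1+\dots+\varepsilon_k$, the bound $p_k\le\lambda$ yields

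$$\sum_{i=1}^ku_i-W_k=p_k-p_0\le Y+(2+\sqrt{2J})U\qquad(1\le k\le\Delta).\tag{4.3}$$

Let $k$ range over the powers of two in $[\sqrt\Delta,\Delta]$, and put $\beta_k=k^{-1/2}\mathbf 1\{W_k<W_{k/2}\}$. Then $\sum_k\beta_k\le4\Delta^{-1/4}$ and $\sum_{k\ge i}\beta_k\le4i^{-1/2}$. Multiply (4.3) by $\beta_k$, sum over $k$, and apply Cauchy–Schwarz to the terms containing $u_i$. This gives

$$X:=-\sum_k\beta_kW_k-4\Delta^{-1/4}Y\le CU\sqrt{\log\Delta}.$$

Each variable $-\beta_kW_k$ has mean $1/(2\sqrt\pi)$ and second moment at most $1$. Moreover $\Delta^{-1/4}Y\to0$ in $L^2$. For large $\Delta$ it follows that $\mathbb EX\ge c\log\Delta$ and $\mathbb EX^2\le C\log^2\Delta$.

By the Paley–Zygmund inequality, $X\ge c\log\Delta$ with probability at least $c$. On this event, every stationary point has $U^2\ge c\log\Delta$, whichever of the two cases occurs. Summing over the $n/(2\Delta)$ periods proves the bound.

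**Step 3. The lower bound in (b).** Now $\mu\ge1$. Put

$$\rho=\Delta^{-1/2}+\mu^2\log\Delta/\Delta,\qquad \tau_0=\sqrt{(\alpha/2)\log\Delta}.$$

For large $n$ we have $\rho\le\Delta^{-\alpha/3}$. For each $\lambda$ we give a signal and a local minimizer with risk at least $c_\alpha\rho$.

*Case 1: $\tau\le\tau_0$.* Lemma 4.2 gives risk at least $3\bar\Phi(\tau_0+2)=\Delta^{-\alpha/4+o(1)}\ge\rho$.

In the remaining cases we assume $\tau>\tau_0$, and $\tau_0\ge4$ for large $n$. Since $\lambda=\mu\tau$,

$$\rho\le\Delta^{-1/2}+\frac{2\lambda^2}{\alpha\Delta},\qquad\lambda-2\mu\ge\frac\lambda2.\tag{4.4}$$

Let $\nu=\sqrt{6\log n}$, and let $\mathcal E$ be the event that $|\varepsilon(I)|\le\nu\sqrt{|I|}$ for all arcs $I$, including the whole cycle. Then $\mathbb P(\mathcal E)\ge1-1/n$ and $\nu^2=o(\Delta^{1/4})$.

*Case 2: $\lambda\le\Delta^{1/4}$.* Take $\theta^*=0$. Every stationary point has the form $\varepsilon-D^Tp$ with $\|p\|_\infty\le\lambda$, so its norm is at least $N(\Delta^{1/4})$. By Lemma 4.1 and (4.4), the risk is at least $c\Delta^{-1/2}\ge c_\alpha\rho$.

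*Case 3: $\Delta^{1/4}<\lambda\le\Delta/2$.* Take $\theta^*=h\chi$ with $h=\lambda-2\mu+4$. The assumption $\mu\ge1$ enters here, through

$$h=\mu(\tau-2)+4\ge\tau+2.$$

We also have $\lambda/2+4\le h\le\lambda+2$.

Call a pixel $i\equiv1\pmod{2\Delta}$ *loose* if $\varepsilon(I)<|I|-4$ for every arc $I$ of length at most $\Delta+1$ that ends at $i$. This holds if $\varepsilon_i<-3$ and every arc of length at most $\Delta$ ending at $i-1$ has noise average below $1$. Hence

$$\mathbb P(i\text{ is loose})\ge\bar\Phi(3)\Big(1-\tfrac12\sum_{k\ge1}e^{-k/2}\Big)\ge\bar\Phi(3)/5.$$

Obtain $\tilde\theta$ from $\theta^*$ by setting the loose pixels to $0$. This moves the corresponding jumps one pixel to the right. On $\mathcal E$, condition (4.2) holds with $r=1$:

- A piece $I$ has length at least $\Delta-1$, and its sum is at most $h+\nu\sqrt{|I|}<|I|$ in absolute value.
- A smaller arc without a loose pixel has sum $\varepsilon(I)$, and $|\varepsilon(I)|\le|I|+\nu^2/4<|I|+\lambda-2\mu$.
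- A smaller arc with a loose pixel ends at that pixel. Its sum $h+\varepsilon(I)$ is less than $|I|+\lambda-2\mu$. The sum also exceeds $\varepsilon(I)$, which gives the required lower bound.

Lemma 4.3 now provides a local minimizer whose error at each loose pixel is at least $h-1\ge\lambda/2$. By (4.4), the risk is at least

$$\Big(\frac{\bar\Phi(3)}5-\frac1n\Big)\frac{\lambda^2}{8\Delta}\ge c_\alpha\rho.$$

*Case 4: $\lambda>\Delta/2$.* Take $\theta^*=(2\chi-1)/5$, $\tilde\theta=0$ and $r=1/10$. On $\mathcal E$, the sum of $y$ over the cycle is at most $\nu\sqrt n<rn$ in absolute value. For any other arc,

$$\Big|\sum_{i\in I}y_i\Big|\le\frac\Delta5+r|I|+\frac{\nu^2}{4r}<r|I|+\frac\lambda2.$$

Lemma 4.3 provides a local minimizer with error at least $1/10$ at every pixel. Its risk is at least $1/200\ge\rho$. ∎

Thus the TV rate survives up to four times the concavity $\mu$ that convexity permits. Beyond that, a jump of height comparable to $\lambda$ can be trapped one pixel from its true position. This costs about $\lambda^2$ however long the adjacent segments are.

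### 4.2. Denoising in two and more dimensions

On an image, the same trapping occurs along diagonal edges. It begins at the same value of $\zeta$ in every dimension.

**Proposition 4.1.** *Consider MC-TV on $\mathbb Z_K^d$, where $2\Delta$ divides $K\ge4$. Let $h=d\lambda$, and take the noiseless data $y_i=\theta^*_i=h\chi(i_1+\dots+i_d)$.*

*(a) If $\zeta<2$, every stationary point satisfies*

$$\tfrac1n\|\hat\theta-\theta^*\|^2\le\frac{4h^2}{(1-q)^2\Delta^2}.$$

*(b) If $\zeta>2$ and $\Delta\ge2q/(q-1)$, some stationary point satisfies*

$$\tfrac1n\|\hat\theta-\theta^*\|^2=\frac{h^2(\Delta-1)}{\Delta^2}.$$

*Proof.* There are $dn/\Delta$ runs, all of length $\Delta$. So (a) follows from (3.8).

For (b), define

$$\psi(j)=h/\Delta+h(1-2/\Delta)\chi(j-1),\qquad\hat\theta_i=\psi(i_1+\dots+i_d).$$

On each of its constant blocks, $\psi$ equals the average of $h\chi$. Hence there is a periodic sequence $\pi$ with $\pi_{j-1}-\pi_j=h\chi(j)-\psi(j)$ that vanishes at the jumps of $\psi$. Its values are multiples of $h/\Delta$ of absolute value less than $h$.

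On each of the $d$ edges leaving pixel $i$ in a positive direction, put $p=\pi_{i_1+\dots+i_d}/d$. Then $y-\hat\theta=D^Tp$ and $\|p\|_\infty\le\lambda$. The jumps of $\hat\theta$ have size $h(1-2/\Delta)\ge h/q=\tau$, and $p$ vanishes on them. So (2.3) holds and $\hat\theta$ is stationary.

Each block of $\Delta$ pixels has squared error

$$h^2(1-1/\Delta)^2+(\Delta-1)h^2/\Delta^2=h^2(1-1/\Delta),$$

which proves (b). ∎

Letting $\Delta\to\infty$ shows that no bound $\|\hat\theta-\theta^*\|\le C_{\zeta,d}\,\lambda\Gamma_T$ can hold for $\zeta>2$.

The example also explains the form of our oracle inequalities. In case (b), $\lambda\Psi_B(D\theta^*)=nh^2/(2q\Delta)$, which is smaller than the squared error by a factor of order $\zeta^2$. The bounds of [1, 7] use the non-convex penalty in place of $\|(D\bar\theta)_{T^c}\|_1$. That replacement is therefore impossible in (3.1) and (3.6) with constants independent of $\zeta$.

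## 5. Conclusions

The convexity condition $\zeta\le1$ is not the limit of accuracy for the stationary points of non-convex TV denoising. For MC-TV on periodic 1D signals with long segments, under the assumptions of Theorem 4.1, the limit is $\zeta=2$. There the risk of the worst stationary point jumps from order $\sigma^2\log\Delta/\Delta$ to order $\sigma^2/\sqrt\Delta$. The same threshold governs the noiseless error on periodic grids of every dimension. The coarser oracle inequalities of Theorems 3.1 and 3.2 remain valid far beyond it.

We have determined the exact risk under noise only for MC-TV in one dimension. The corresponding rates for images and for non-diagonal matrices $B$ remain open, as does the precise behavior as $\zeta$ approaches $2$ from below.
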